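# The Worth of a Polynomial Neuron in an Autoencoder: Code-Length Bounds for Gaussian and Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing conventional and quadratic neurons can shrink a shallow network exponentially, and this has motivated heterogeneous autoencoders. We ask how much such neurons can shorten the code of an autoencoder. Suppose that an input in $\mathbb R^d$ is read only through polynomials whose degrees sum to $K$, such as the pre-activations of a first layer. The weights are unrestricted, and everything after these polynomials may be any measurable map. For Gaussian data with any covariance, we prove that principal component analysis (PCA) with $CK$ components has no larger mean squared error, where $C$ is universal. For any bounded signal plus isotropic Gaussian noise, $O(\delta^{-3}K\log(2d(1+R)))$ linear measurements, with an unrestricted decoder, match the error within a factor $1+\delta$. Here $R$ is the signal radius divided by the noise level. For fixed degrees of at least two with $K\ge35$, the order $K\log d$ is attained at $R=\sqrt d$. The proofs use a weighted volume inequality for the complex level sets of the encoder.

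**Impact Statement.** Neuronal diversity is usually justified by approximation theorems for a prescribed function. This work measures it by the task that an autoencoder is trained on. In a narrow first layer, a quadratic neuron can replace at most a constant number of conventional neurons on Gaussian data, and at most order $\log d$ of them on noisy data of polynomial signal-to-noise ratio. Both kinds of gain occur. The results concern the information kept by the code, not the cost of decoding it.

## I. Introduction

Most deep networks are built from *conventional neurons*, which apply an activation to an affine function of the input. A *quadratic neuron* uses a quadratic function instead [2]. Liao et al. [1] combine the two types. Their theorem gives a scalar function for which a heterogeneous network with one hidden layer is exponentially smaller than a homogeneous one, with quadratic neurons simplified to radial ones. They then build heterogeneous autoencoders for anomaly detection, on the grounds that diverse neurons represent data better.

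The step from the theorem to the autoencoder is supported there by experiments. An autoencoder has no prescribed feature to approximate. It may choose any code from which the data can be rebuilt. The question behind the design is therefore the following. *How many conventional neurons are needed to retain what a layer of diverse neurons retains about the data?*

Three obstacles stand in the way of an answer.

- **Unlimited precision.** One real number can hold any number of bits. A polynomial of high degree can pack the leading digits of all coordinates into one output, so counting outputs proves nothing.
- **Hidden relations.** The code $(x_1,\,x_1^2+\varepsilon x_2)$ determines $(x_1,x_2)$ for every $\varepsilon\ne0$. We cannot study the neurons one at a time, or round their outputs to a fixed precision.
- **High dimension.** General bounds on the complexity of semialgebraic sets are exponential in $d$. They allow the code to carry order $d$ bits.

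We address these obstacles by studying the level sets of the encoder in $\mathbb C^d$. Our contributions are as follows.

1. On Gaussian data, every autoencoder that reads its input through polynomials of total degree $K$ is matched by a linear autoencoder of width $CK$. The constant does not depend on the dimension, covariance, weights or decoder.
2. On bounded signals with isotropic Gaussian noise and polynomial signal-to-noise ratio, $O(K\log d)$ conventional neurons match its error within any fixed factor above one, if decoders are unrestricted. An explicit distribution shows that this order is optimal.
3. For $K\ll d$, we show that such an autoencoder gives a large anomaly score to inputs with a diffuse Gaussian component, with high probability, however it was trained.

## II. Related Works

**Polynomial and heterogeneous networks.** Quadratic neurons and polynomial networks are developed in [2]–[5]. The separations in [1], [3] build on Eldan and Shamir [6]. These results count the neurons needed to compute a given function. They do not bound the information in a code.

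**Autoencoders and PCA.** PCA is optimal when the decoder is linear [7], [8]. Shevchenko et al. [9] determine the limits of two-layer autoencoders with conventional neurons on Gaussian data. Conde Mendes et al. [10] study structured data on which nonlinear autoencoders find features that PCA misses. Duchamp and Stuetzle [11] show that principal curves are saddle points of the reconstruction error.

**Nonlinear measurements.** Continuous nonlinear measurements are much stronger than linear ones in the average case [12], so some restriction is necessary. Known limits assume Lipschitz encoders and decoders [13], or a code with finitely many bits. In particular, Barnes, Han and Özgür [14] show that $b$ bits of a standard Gaussian sample retain Fisher information of trace $O(b)$ about its mean. We obtain the analogous bound for exact real outputs, with total degree in place of bits.

**Compressed sensing.** Random linear measurements can identify an approximate nearest point in a finite codebook [15], [16]. Jalal et al. [17] prove that they are nearly optimal among *linear* measurements for every data distribution. This is the closest predecessor of the second part of our main theorem. We reuse the codebook argument, as well as the Gaussian channel bound used by Price and Woodruff [18]. The new ingredient is a capacity bound for *polynomial* measurements with no noise added to their outputs.

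**Geometric tools.** Bounding the image of a polynomial map through its Jacobian is the theme of quantitative Sard theory [19]. Lemma 3 is a weighted form of Lelong's volume inequality [20], proved by Huisken's monotonicity calculation [21]. Lemma 5 is related to the Carbery–Wright inequality [22] and uses Gaussian rotations as in Kane [23].

## III. Power of Heterogeneous Encoders

**Polynomial neuron.** A neuron of degree $k$ applies an activation to a real polynomial of degree at most $k$. Conventional neurons have $k=1$. The quadratic neuron of [1], [2] has $k=2$ and pre-activation
$$(x^\top w^r+b^r)(x^\top w^g+b^g)+(x\odot x)^\top w^b+c. \tag{1}$$

**Preliminaries and assumptions.**

i) Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathcal H^j$ is Hausdorff measure. The vector $Z$ is standard Gaussian, with density $\gamma$. We write $W=W_1+iW_2$, where $W_1,W_2$ are further independent standard Gaussian vectors.

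ii) A *polynomial code* is a map $q=(q_1,\dots,q_m):\mathbb R^d\to\mathbb R^m$ with $\deg q_i\le k_i$ and $k_i\ge1$. Its *total degree* is $K=\sum_i k_i$. Put $B=\prod_i k_i\le e^{K-m}$. A *linear code of length $n$* is a matrix $\Phi\in\mathbb R^{n\times d}$.

iii) A *decoder* is any Borel map $G$. For data $X$, let
$$\operatorname{Err}(q)=\min_G\mathbb E|X-G(q(X))|^2 .$$
The conditional mean attains the minimum. Activations and all later layers are absorbed into $G$.

iv) The data are *$R$-noisy* if $X=S+\sigma Z$, where $\sigma>0$, $S$ is independent of $Z$, and $|S|\le R\sigma$ almost surely. Nothing else is assumed about $S$.

**TABLE I. Further symbols**

| Symbol | Meaning |
|---|---|
| $\omega(z)$ | The vector of $m\times m$ minors of $Dq(z)$, for $z\in\mathbb C^d$. Its degree is at most $K-m$. |
| $J(z)$ | $\lvert\omega(z)\rvert=\det(Dq\,Dq^*)^{1/2}$ |
| $F_y$ | The complex level set $\{z\in\mathbb C^d:q(z)=y\}$ |
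| $\Lambda_t(x)$ | $\mathbb E\log J(x+\sqrt t\,W)-\log J(x)$ |
| $P_s$ | The law of $q(s+Z)$ |

**Theorem 1 (Main).** *There is a universal integer $C$ such that parts 1 and 2 hold for every $d$ and every polynomial code $q$ of total degree $K$.*

1. *If $X$ is Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, then*
$$\operatorname{Err}(q)\ge\sum_{i>CK}\lambda_i .$$
*The right side is the error of PCA with $CK$ components.*

2. *If $X$ is $R$-noisy and $0<\delta\le1$, there is a linear code $\Phi$ of length at most $C\delta^{-3}K\log(2d(1+R))$ with*
$$\operatorname{Err}(\Phi)\le(1+\delta)\operatorname{Err}(q).$$

3. *Conversely, fix $k_1,\dots,k_m\ge2$ with $K\ge35$. For infinitely many $d$, there are $\sqrt d$-noisy data with $\sigma=1$ and a code $q$ with these degree bounds such that $\operatorname{Err}(q)\le1.1d$, while $\operatorname{Err}(\Phi)\ge1.8d$ for every linear code of length at most $K\log d/250$.*

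**The sketch of proof.** Theorem 2 says that the exact code of a noisy input carries $O(K\log(2d(1+R)))$ nats about the signal. The autoencoder can then be replaced by a codebook, which a random linear code can address. Theorem 3 removes the logarithm for Gaussian data. For part 3, we hide a message in the energies of blocks whose signs conceal it from linear measurements.

**Remark 1.** The theorem compares code lengths. The replacement decoder is linear in part 1, but in part 2 it searches a large codebook. The constant $C$ from our proof is very large, so the theorem says nothing about first layers of width $d/2$, as used in the experiments of [1].

**Theorem 2.** *For every polynomial code $q$ and $R\ge0$, there is a probability measure $\nu$ such that*
$$\mathrm{KL}(P_s\,\|\,\nu)\le K\big(\log(1+R)+3\log d+10\big)\qquad\text{for all }|s|\le R .$$
*In particular, the same quantity bounds $I(S;q(X))$ for $R$-noisy data.*

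**Theorem 3.** *There is a universal $C_0$ such that, for every polynomial code $q$ and every Borel map $g$ from $\mathbb R^m$ to the unit sphere of $\mathbb R^d$,*
$$\mathbb P\big(|\langle Z,g(q(Z))\rangle|\ge u\big)\le13\,e^{-u^2/(C_0K)}\qquad\text{for all }u\ge0 .$$

**The key idea.** A code is informative when its real level sets are small. A complex level set cannot be small, because it is a minimal submanifold. Moreover, the complex level sets over all *real* values $y$ lie in the single set $\{\operatorname{Im}q=0\}$. This set is defined by only $m$ equations, so its volume is small. Together these facts limit the volume that the code can occupy in $\mathbb R^m$.

**Lemma 1.** *Let $p:\mathbb R^N\to\mathbb R^m$ be polynomial with degrees at most $k_1,\dots,k_m$. Let $V$ consist of the points of a level set of $p$ at which $Dp$ has rank $m$. For $a\in\mathbb R^N$ and nonincreasing $\psi\ge0$,*
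$$\int_V\psi(|x-a|)\,d\mathcal H^{N-m}\le\binom NmB\int_{\mathbb R^{N-m}}\psi(|w|)\,dw .$$

*Proof.* Consider the $\binom Nm$ coordinate projections $V\to\mathbb R^{N-m}$. By the Cauchy–Binet formula, the squares of their Jacobians sum to one. Their absolute Jacobians therefore sum to at least one.

Fix a projection and a point in its target. Each preimage with nonzero Jacobian is a nondegenerate solution of $m$ equations in $m$ unknowns. Bézout's theorem allows at most $B$ of these. Projections do not increase distances, so the area formula gives the claim. $\square$

Call $q$ *independent* if $J\not\equiv0$, and call $y$ *regular* if $J>0$ on $F_y$. For independent $q$, the algebraic Sard theorem puts the nonregular values in a proper algebraic subset of $\mathbb C^m$. Thus almost every real $y$ is regular, and so is $q(x)$ for almost every real $x$.

**Lemma 2.** *Let $q$ be nonconstant. Let $q'$ be a maximal independent subfamily of its coordinates, with degree product $B'$. On each regular level set of $q'$, the code $q$ takes at most $B'$ values.*

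*Proof.* The complex level set is smooth. By Bézout's theorem it has at most $B'$ connected components. Maximality implies that each $dq_j$ is a linear combination of the differentials of $q'$ at every point of this set. Hence $q_j$ is constant on each component. $\square$

**Lemma 3.** *Let $q$ be independent, $y$ regular, $x\in F_y$ and $\kappa=d-m$. For every $t>0$,*
$$\int_{F_y}\frac{e^{-|z-x|^2/(2t)}}{(2\pi t)^{\kappa}\,J(z)}\,d\mathcal H^{2\kappa}(z)\ \ge\ \exp\big(-\mathbb E\log J(x+\sqrt t\,W)\big).$$

*Proof.* Write $F=F_y$. For $\varepsilon>0$, let $u=\frac12\log(J^2+\varepsilon^2)$. This function is smooth and bounded below, and all its derivatives grow at most polynomially. It is plurisubharmonic, since $J^2+\varepsilon^2$ is a sum of squared moduli of holomorphic functions. The functions $U_r(z)=\mathbb E\,u(z+\sqrt r\,W)$ have the same properties, uniformly for $0\le r\le t$, and $\partial_rU_r=\frac12\Delta U_r$.

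For $0<r\le t$, put
$$\rho_r(z)=(2\pi r)^{-\kappa}e^{-|z-x|^2/(2r)},\qquad f_r=e^{-U_{t-r}} .$$
The complex submanifold $F$ is minimal. Its Laplacian $\Delta_F$, applied to an ambient function, is therefore the trace of the Hessian over the tangent space. Writing $\perp$ for the normal component and $U=U_{t-r}$, we obtain
$$\partial_r\rho_r-\tfrac12\Delta_F\rho_r=\frac{|(z-x)^\perp|^2}{2r^2}\rho_r\ge0,$$
$$\partial_rf_r+\tfrac12\Delta_Ff_r=\tfrac12\big(\Delta U-\Delta_FU+|\nabla_FU|^2\big)f_r\ge0 .$$
In the second line, $\Delta U-\Delta_FU$ is the trace of the Hessian over the normal space. That space is complex, so the trace is nonnegative by plurisubharmonicity.

The manifold $F$ is closed in $\mathbb C^d$ and has polynomial volume growth by Lemma 1. Since $\rho_r$ has Gaussian decay, we may differentiate under the integral and integrate by parts:
$$\frac d{dr}\int_F\rho_rf_r\ \ge\ \int_F\rho_r\big(\partial_rf_r+\tfrac12\Delta_Ff_r\big)\ \ge\ 0 .$$
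As $r\to0$, the integral $\int_F\rho_rf_r$ tends to $e^{-U_t(x)}$, because $F$ is smooth at $x$. Therefore
$$\int_F\rho_t/J\ \ge\ \int_F\rho_te^{-u}\ \ge\ e^{-U_t(x)} .$$
Let $\varepsilon\downarrow0$ and use monotone convergence. $\square$

**Lemma 4.** *Let $q$ be independent and $0<t<\tau$. There is a probability density $\nu$ on $\mathbb R^m$ such that, for almost every $x\in\mathbb R^d$,*
$$-\log\big(\nu(q(x))J(x)\big)\le\log\Big[\binom{2d}mB\Big]+(d-m)\log\frac\tau t+\frac m2\log(2\pi\tau)+\frac{|x|^2}{2(\tau-t)}+\Lambda_t(x). \tag{2}$$

*Proof.* For regular $y\in\mathbb R^m$, define
$$\nu_0(y)=\Big[\binom{2d}mB\,(2\pi\tau)^{d-m/2}\Big]^{-1}\int_{F_y}\frac{e^{-|z|^2/(2\tau)}}{J(z)}\,d\mathcal H^{2d-2m}(z).$$

We first show that $\int\nu_0\le1$. The set $V=\{z:\operatorname{Im}q(z)=0,\ J(z)>0\}$ is a real submanifold of codimension $m$ in $\mathbb R^{2d}$. Its tangent space is $\{v:Dq\,v\in\mathbb R^m\}$. Put $H=Dq\,Dq^*$. For real $w$, the shortest solution of $Dq\,v=w$ has squared length $w^\top\operatorname{Re}(H^{-1})w$. Thus the coarea factor of $q:V\to\mathbb R^m$ is
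$$\det(\operatorname{Re}H^{-1})^{-1/2}\le\det(H^{-1})^{-1/2}=J .$$
The inequality follows from concavity of $\log\det$, since $\operatorname{Re}H^{-1}$ is the average of $H^{-1}$ and its conjugate. The coarea formula and Lemma 1 give
$$\int_{\mathbb R^m}\int_{F_y}\frac{e^{-|z|^2/(2\tau)}}{J}\,d\mathcal H^{2d-2m}\,dy\le\int_Ve^{-|z|^2/(2\tau)}\,d\mathcal H^{2d-m}\le\binom{2d}mB\,(2\pi\tau)^{d-m/2}.$$

Next, Cauchy–Schwarz gives $|z|^2/\tau\le|z-x|^2/t+|x|^2/(\tau-t)$. Substituting this in $\nu_0(q(x))$ and applying Lemma 3 yields (2) for $\nu_0$. Normalizing $\nu_0$ only increases it. $\square$

**Lemma 5.** *Let $q$ be independent. For all $a\in\mathbb R^d$ and $t>0$,*
$$\mathbb E\exp\frac{\Lambda_t(a+Z)-(K-m)\operatorname{arsinh}\sqrt t}{8K}\le2 .$$

*Proof.* Put $D=K-m$ and $\lambda=1/(4K)$. For independent standard Gaussian vectors $Z_1,Z_2$, let
$$f(\theta)=\omega(a+Z_1\cos\theta+Z_2\sin\theta),\qquad M=\max_{\theta\in\mathbb R}|f(\theta)| .$$
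Almost surely $f$ is a nonzero trigonometric polynomial of degree at most $D$.

Choose a real unit vector $v$ with $\max_\theta|\langle v,f(\theta)\rangle|=M$. Then $e^{iD\theta}\langle v,f(\theta)\rangle$ is a polynomial in $e^{i\theta}$ with at most $2D$ roots $r_je^{i\theta_j}$. Since $|e^{i\theta}-r_je^{i\theta_j}|$ lies between $(1+r_j)|\sin\frac{\theta-\theta_j}2|$ and $1+r_j$,
$$M/|f(\theta)|\le\prod_j\Big|\sin\frac{\theta-\theta_j}2\Big|^{-1}.$$
The mean of $|\sin|^{-1/2}$ is at most 2. Hölder's inequality, with at most $2K$ factors, gives
$$\frac1{2\pi}\int_0^{2\pi}\big(M/|f(\theta)|\big)^\lambda\,d\theta\le2 . \tag{3}$$

Write $J_0=J(a+Z)$. For fixed $\theta$, the variables $|f(\theta)|$ and $|f(\theta+\pi/2)|$ are independent copies of $J_0$. Hence (3) implies $\mathbb EJ_0^\lambda\cdot\mathbb EJ_0^{-\lambda}\le2$. By Jensen's inequality, (3) also implies $\mathbb EM^\lambda\le2\,\mathbb EJ_0^\lambda$.

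Let $\beta=\operatorname{arsinh}\sqrt t$. The vector $Z+\sqrt t\,W$ has the law of $Z_1\cos(i\beta)+Z_2\sin(i\beta)$. The maximum principle for the polynomial $e^{iD\theta}f(\theta)$ gives $|f(i\beta)|\le e^{D\beta}M$. Jensen's inequality and Cauchy–Schwarz now give
$$\mathbb Ee^{\lambda\Lambda_t(a+Z)/2}\le\big(\mathbb E|f(i\beta)|^\lambda\big)^{1/2}\big(\mathbb EJ_0^{-\lambda}\big)^{1/2}\le2e^{\lambda D\beta/2}.\qquad\square$$

*Proof of **Theorem 2**.* Suppose first that $q$ is independent. Fix $|s|\le R$. Let $X=s+Z$ and $Y=q(X)$, and let $p_s$ be the density of $Y$. By the coarea formula and Lemma 1,
$$\mathbb E[p_s(Y)J(X)]=\int p_s(y)\int_{F_y\cap\mathbb R^d}\gamma(x-s)\,d\mathcal H^{d-m}\,dy\le\binom dmB(2\pi)^{-m/2}. \tag{4}$$

Put $\varrho^2=R^2+d\ge\mathbb E|X|^2$. Take $\nu$ from Lemma 4 with $t=d\varrho^2$ and $\tau=(d+1)\varrho^2$. It does not depend on $s$. We have
$$\mathrm{KL}(P_s\|\nu)=\mathbb E\log\big(p_s(Y)J(X)\big)-\mathbb E\log\big(\nu(Y)J(X)\big).$$
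Bound the first term by Jensen's inequality and (4). Bound the second by (2), using
$$\mathbb E\Lambda_t(X)\le(K-m)\operatorname{arsinh}\sqrt t+8K\log2$$
from Lemma 5. Both $\log\sqrt\tau$ and $\operatorname{arsinh}\sqrt t$ are at most $\log(3\sqrt d\,\varrho)$. Thus
$$\mathrm{KL}(P_s\|\nu)\le m\log(2d^2)+2\log B+\tfrac32+K\log(3\sqrt d\,\varrho)+8K\log2 . \tag{5}$$

For a general nonconstant code, apply (5) to $q'$ from Lemma 2, and let $m,K,B$ refer to $q'$. Almost surely, $q(X)$ is determined by $q'(X)$ and its lexicographic rank among at most $B$ possible values. Taking the uniform reference measure on this rank adds at most $\log B$ to (5). Pushing both measures forward to the values of $q$ does not increase the divergence.

Finally, use $3\log B\le3(K-m)$, $m\log2+\frac32\le3m$ and $\varrho\le\sqrt d(1+R)$. The total is at most $K(\log(1+R)+3\log d+10)$, which is increasing in $K$. A constant code is trivial. After rescaling to $\sigma=1$, the last assertion follows from $I(S;Y)\le\mathbb E\,\mathrm{KL}(P_S\|\nu)$. $\square$

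The next lemma rules out very accurate reconstruction in dimension $N\ge2K$. Theorem 3 will follow by restricting the code to a random subspace.

**Lemma 6.** *Let $\eta=e^{-20}$. Let $v$ be standard Gaussian in $\mathbb R^N$, and let $q$ be a nonconstant code on $\mathbb R^N$ of total degree at most $K\le N/2$. For every decoder $G$,*
$$\mathbb P\big(|v|\le2\sqrt N,\ |v-G(q(v))|\le\eta\sqrt N\big)\le3e^{-N/(8K)} .$$

*Proof.* Take $q'$ from Lemma 2, and let $m,B,J,\Lambda_1$ refer to it. Lemma 5 gives $\mathbb P(\Lambda_1(v)>K+N)\le2e^{-N/(8K)}$. Let $E$ be the event in the statement, intersected with $\{\Lambda_1\le K+N\}$.

Apply Lemma 4 with $t=1$ and $\tau=2$. Almost everywhere on $E$,
$$1\le4^NB\,2^{N-m}(4\pi)^{m/2}e^{3N+K}\,\nu(q'(v))J(v). \tag{6}$$
On each regular level set of $q'$, the set $E$ lies in at most $B$ balls of radius $\eta\sqrt N$. Comparison with a Gaussian integral shows that a ball of this radius in $\mathbb R^{N-m}$ has volume at most $e^{N/2}(2\pi\eta^2)^{(N-m)/2}$. The coarea formula, Lemma 1 and $\gamma\le(2\pi)^{-N/2}$ therefore give
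$$\int_E\nu(q'(v))J(v)\gamma(v)\,dv\le2^NB^2e^{N/2}(2\pi)^{-m/2}\eta^{N-m}.$$
Combining this with (6),
$$\mathbb P(E)\le16^NB^3e^{3.5N+K}\eta^{N/2}\le e^{9N}\eta^{N/2}=e^{-N}.\qquad\square$$

*Proof of **Theorem 3**.* Fix an integer $N\ge8K$. Let $v\in\mathbb R^N$ and $A\in\mathbb R^{d\times N}$ have independent standard Gaussian entries. Put $\theta=v/|v|$ and $Z=A\theta$. Then $Z$ is standard Gaussian and independent of $v$.

Condition on $A$. Sorting the homogeneous parts of $q_i$ by parity gives
$$|v|^{k_i}q_i(A\theta)=a_i(v)+|v|\,b_i(v),$$
where $a_i,b_i$ are polynomials of degree at most $k_i$. Thus the code $(|v|^2,a_1,b_1,\dots,a_m,b_m)$ has total degree at most $4K$. It determines both $|v|$ and $g=g(q(Z))$. From it we form the estimate
$$\hat v=|v|\,A^\top g/|A^\top g| ,$$
with $\hat v=0$ if the denominator vanishes.

Let $T=\langle Z,g\rangle$. We have
$$A^\top g=T\theta+\xi,\qquad\xi=(I-\theta\theta^\top)A^\top g .$$
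Now remove the conditioning on $A$. Given $v$, the matrix $A(I-\theta\theta^\top)$ is independent of $Z$. Hence, given $(v,Z)$, the vector $\xi$ is standard Gaussian on $\theta^\perp$. By Markov's inequality, $|v|$ and $|\xi|$ are both at most $2\sqrt N$ with probability at least $9/16$, conditionally on $Z$.

If also $T\ge4\sqrt N/\eta$, then $|\hat v-v|\le|v||\xi|/T\le\eta\sqrt N$. Applying Lemma 6 for each $A$ and averaging, we obtain
$$\mathbb P(T\ge4\sqrt N/\eta)\le6e^{-N/(32K)} .$$
This bound is trivial for integers $0\le N<8K$, and it also holds for $-T$. Taking $N=\lfloor\eta^2u^2/16\rfloor$ proves the theorem with $C_0=512/\eta^2$. $\square$

Integrating the tail gives $\mathbb ET^2\le C_1K$, where $C_1=13C_0$. Separating the length of a vector from its direction, we deduce that
$$|\mathbb E\langle Z,H(q(Z))\rangle|\le\sqrt{C_1K}\,\big(\mathbb E|H(q(Z))|^2\big)^{1/2} \tag{7}$$
whenever $H(q(Z))$ is square integrable. Affine changes of input preserve the degree bounds.

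*Proof of **Theorem 1**.*

**Part 1.** Write $X=\mu+\Sigma^{1/2}Z$. Let $H=\mathbb E[Z\mid q(X)]$ and $\Gamma=\mathbb E[HH^\top]$. Then $0\preceq\Gamma\preceq I$. Since $\operatorname{tr}\Gamma=\mathbb E|H|^2=\mathbb E\langle Z,H\rangle$, inequality (7) gives $\operatorname{tr}\Gamma\le C_1K$.

In an eigenbasis of $\Sigma$,
$$\operatorname{Err}(q)=\sum_i\lambda_i(1-\Gamma_{ii}).$$
The numbers $\Gamma_{ii}$ lie in $[0,1]$ and sum to at most $C_1K$. The claim follows for every integer $C\ge C_1$.

**Part 2.** Rescale so that $\sigma=1$, and put $\varepsilon=\delta/10$. If $d\le C_1K/\varepsilon^2$, use the identity code. Otherwise let $G$ be an optimal decoder for $q$. For a fixed signal $s$, write $Y=q(s+Z)$ and
$$E_s=\mathbb E|s+Z-G(Y)|^2,\qquad e_s^2=\mathbb E|s-G(Y)|^2 .$$
These are finite for almost every $s$ under the law of $S$. By (7),
$$E_s\ge e_s^2+d-2\varepsilon e_s\sqrt d\ge(1-\varepsilon)(e_s^2+d). \tag{8}$$

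We first build a codebook. Let $\nu$ and $b$ be the measure and the bound in Theorem 2. By Markov's inequality, the set
$$\Omega_s=\{y:|s-G(y)|^2\le e_s^2/(1-\varepsilon)\}$$
has $P_s(\Omega_s)\ge\varepsilon$. Data processing gives $P_s(\Omega_s)\log(1/\nu(\Omega_s))\le b+\log2$. Hence $\nu(\Omega_s)\ge\alpha:=e^{-(b+1)/\varepsilon}$.

Draw $\lceil\alpha^{-1}\log((1+R^2)/\varepsilon)\rceil$ independent points from $\nu$. Let $\mathcal C$ consist of their images under $G$, together with the origin. Its size has a deterministic bound $N_0\ge2$ with $\log N_0=O(b/\varepsilon)$. The sample misses $\Omega_s$ with probability at most $\varepsilon/(1+R^2)$, and the origin is always within distance $R$ of $s$. Using the codeword nearest to $s$, and then (8), we get
$$\mathbb E\operatorname{dist}(s+Z,\mathcal C)^2\le\frac{e_s^2}{1-\varepsilon}+\varepsilon+d\le\frac{E_s}{(1-\varepsilon)^2}. \tag{9}$$

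Next put $j=\lceil\varepsilon^{-1}\log N_0\rceil+1$ and $n=\lceil3j/\varepsilon\rceil=O(b/\varepsilon^3)$. Let $\Phi$ be an independent $n\times d$ standard Gaussian matrix. Decode $\Phi x$ to a point $\hat c\in\mathcal C$ minimizing $|\Phi x-\Phi c|$.

Fix $\mathcal C$ and $x\notin\mathcal C$, and let $c_*$ be the codeword nearest to $x$. Each $Q_c=|\Phi(x-c)|^2/|x-c|^2$ has the $\chi^2_n$ distribution, and
$$|x-\hat c|^2\le|x-c_*|^2\,Q_{c_*}\max_cQ_c^{-1}.$$
Now $\mathbb EQ_c^2=n(n+2)$ and $\mathbb EQ_c^{-j}\le(n-2j)^{-j}$. Since $j\ge2$, Cauchy–Schwarz gives
$$\mathbb E\big[Q_{c_*}\max_cQ_c^{-1}\big]\le\frac{(n+1)N_0^{1/j}}{n-2j}\le e^\varepsilon\frac{1+\varepsilon}{1-\varepsilon}.$$
Combine this with (9) and average over $S$. The mean error is at most
$$e^\varepsilon(1+\varepsilon)(1-\varepsilon)^{-3}\operatorname{Err}(q)\le(1+\delta)\operatorname{Err}(q).$$
Some fixed choice of $\mathcal C$ and $\Phi$ does at least as well.

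**Part 3.** Put $h_i=\lfloor(k_i+2)/4\rfloor\ge k_i/5$ and $r=\sum_ih_i\ge7$. Let $M$ tend to infinity through powers of two. Set $\ell=M^6$ and $d=rM\ell$. Divide the coordinates into blocks $x_{aj}\in\mathbb R^\ell$, with $a\in\mathbb Z/r\mathbb Z$ and $0\le j<M$.

Index the rows $\mathsf H(\cdot)$ of a $\pm1$ Hadamard matrix of order $\ell$ by $\{0,\dots,M-1\}^6$. For independent uniform letters $w_a\in\{0,\dots,M-1\}$, define
$$S_{aj}=\sqrt M\,\mathbf 1[w_a=j]\,\mathsf H(w_{a+1},\dots,w_{a+6}),\qquad X=S+Z .$$
Then $|S|^2=d$.

*The polynomial code.* Let $u_{aj}(x)=(|x_{aj}|^2-\ell)/(M\ell)$. Given the letters, $u_{aj}(X)$ has mean $\mathbf 1[w_a=j]$, and its variances sum over $j$ to $6M^{-7}$. By Chebyshev's inequality, all these variables are within $M^{-3}$ of their means, except with probability $6r/M$.

Let
$$\varphi_h(u)=\frac{\int_0^ut^{h-1}(1-t)^{h-1}\,dt}{\int_0^1t^{h-1}(1-t)^{h-1}\,dt}.$$
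It has degree $2h-1$, and $\varphi_h(z+t)=z+O_h(|t|^h)$ as $t\to0$ for $z\in\{0,1\}$. Distribute the $r$ letters among the neurons, giving neuron $i$ the $h=h_i$ indices $a_1,\dots,a_h$. Set
$$q_i(x)=\sum_{l=1}^hM^{l-1}\sum_{j=0}^{M-1}j\,\varphi_h(u_{a_lj}(x)).$$
Its degree is at most $4h-2\le k_i$. On the above event, $q_i(X)=\sum_lM^{l-1}w_{a_l}+O_h(M^{1-2h})$. Rounding therefore recovers every letter, and hence $S$.

Let the decoder always output a possible signal $\hat S$. Then $\mathbb E|S-\hat S|^2\le24rd/M$, so $\operatorname{Err}(q)\le(1+o(1))d$.

*Linear codes.* Let $S_a=(S_{aj})_j$. Orthogonality of the Hadamard matrix gives $\mathbb E[S_aS_a^\top]=I$. Each $S_a$ is independent of $S_{a'}$ for all but at most 13 indices $a'$. Thus $\operatorname{Cov}(S)\preceq13I$.

We may assume that $\Phi$ has $n$ orthonormal rows. For $Y=\Phi X$, the Gaussian maximum entropy bound and independence of the letters give
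$$\sum_aI(w_a;Y)\le I(w;Y)\le\tfrac n2\log14 .$$
Also,
$$|\mathbb E[S_a\mid Y]|^2\le\frac dr\sum_j\mathbb P(w_a=j\mid Y)^2\le\frac dr\max_j\mathbb P(w_a=j\mid Y).$$
By Fano's inequality, the expectation of the maximum is at most $(I(w_a;Y)+\log2)/\log M$.

If $n\le K\log d/250$, then $n\le(0.14+o(1))\,r\log M$. Summing over $a$ gives $\mathbb E|\mathbb E[S\mid Y]|^2\le0.19d$ for large $M$. The part of $Z$ orthogonal to the rows of $\Phi$ is independent of $Y$, so $\mathbb E|\mathbb E[Z\mid Y]|^2\le n$. Consequently, for large $M$,
$$\operatorname{Err}(\Phi)\ge2d-\big(\sqrt{0.19d}+\sqrt n\big)^2\ge1.8d .\qquad\square$$

**Remark 2.** Parts 2 and 3 match in both $K$ and $d$ at $\delta=1/2$ and $R=\sqrt d$. We do not claim that the dependence on $\delta$, or on much larger $R$, is optimal. Part 1 has the optimal order for bounded degrees, because PCA itself is a polynomial code. Its best dependence on growing degrees remains open.

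## IV. Heterogeneous Autoencoder

The results apply to the following designs.

- **A narrow first layer.** Suppose that the input feeds only $m_1$ conventional and $m_2$ quadratic neurons, possibly in parallel branches. Then $K=m_1+2m_2$, whatever activations, depth and width follow. This covers the wiring of HAE-X, HAE-Y and HAE-I in [1].
- **Skip connections.** A neuron of the form (1) may receive both the input and hidden values. It then sees the input through two linear forms and one quadratic form. A network in which $m$ such neurons touch the input is therefore covered with $K=4m$.
- **A polynomial encoder.** An encoder with $L$ quadratic layers, identity activations and $m$ outputs has $K\le2^Lm$. Its hidden layers may have any width.

For a ReLU encoder, one must count the neurons that touch the input, rather than the bottleneck. A wide hidden layer can quantize every coordinate and pack the results into one output.

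**What quadratic neurons gain.** When all $k_i=2$, the code in part 3 is affine in $x\odot x$. The power term of (1) thus attains the largest possible order of gain, $\log d$. The product term gives a gain even on white Gaussian data, where PCA is the best linear code. This is in the spirit of the saddle point phenomenon in [11].

**Proposition 1.** *Let $X$ be standard Gaussian in $\mathbb R^{2m}$. There is a code of $m$ pre-activations of the form (1) with error at most $0.98m$. Every linear code with this error has length at least $1.02m$.*

*Proof.* Encode each pair of coordinates by $y=x_1(1+\varepsilon x_2)$. We have
$$\operatorname{Cov}(x_1,y)=1,\quad\operatorname{Var}(y)=1+\varepsilon^2,\quad\operatorname{Cov}(x_2,y^2)=2\varepsilon,\quad\operatorname{Var}(y^2)=2+16\varepsilon^2+8\varepsilon^4 .$$
Regress $x_1$ on $y$ and $x_2$ on $y^2$. The variance explained is
$$\frac1{1+\varepsilon^2}+\frac{2\varepsilon^2}{1+8\varepsilon^2+4\varepsilon^4},$$
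which exceeds $1.02$ at $\varepsilon^2=1/20$. A linear code of length $n$ has error at least $2m-n$. $\square$

**Anomaly detection.** An autoencoder fails as a detector when it reconstructs anomalies well. Theorem 3 limits this failure for every fixed choice of weights.

**Corollary 1.** *Let an anomaly have the form $X=S+\sigma Z$, where $\sigma>0$ and $S$ is any random vector independent of $Z$. For every polynomial code of total degree $K$ and every decoder $G$,*
$$\mathbb P\big(|X-G(q(X))|^2\le\sigma^2d/2\big)\le e^{-d/64}+13e^{-d/(4C_0K)} .$$

*Proof.* Condition on $S$. Let $g$ be the direction of $G(q(X))-S$, or a fixed unit vector if this difference vanishes. Then
$$|X-G(q(X))|^2\ge\sigma^2\big(|Z|^2-\langle Z,g\rangle^2\big).$$
The event in question therefore requires $|Z|^2\le3d/4$ or $\langle Z,g\rangle^2\ge d/4$. The first has probability at most $e^{-d/64}$ by the chi-square Chernoff bound. Theorem 3 bounds the second. $\square$

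## V. Conclusions

We have compared polynomial and conventional neurons by the information they retain for an unrestricted decoder. On Gaussian data, total degree $K$ is worth at most $O(K)$ principal components. On bounded signals with isotropic Gaussian noise and polynomial signal-to-noise ratio, it is worth $O(K\log d)$ linear measurements at any fixed relative tolerance, and this order is attained. In these settings, a larger advantage of neuronal diversity must come from the cost of decoding or training. Natural next questions are the best Gaussian constant for quadratic neurons and the extension to other kinds of noise.
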